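# Online Matching with Stochastic Rewards: Provable Better Bounds for Every Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

In online matching with stochastic rewards (OMSR), an assignment pays off only if a coin toss succeeds. Against the budgeted allocation benchmark, this randomness pushes the optimal competitive ratio below $1-1/e$. For unit capacities, the upper bound has moved from 0.621 (FOCS 2012) to 0.597 (ICML 2024) and then to 0.594. When each advertiser accepts $b\ge2$ successes, the best known upper bound is still $1-1/e$.

This paper shows that the loss persists at every capacity and determines its order. Let every edge succeed with probability $p<1$, where $b/p$ is an integer, and put $q=(1-p)^{b/p}$. We prove that no algorithm has a ratio above
$$\Gamma(q)=1-(1-q)\exp\Big(-\frac{1-2q}{1-q}\Big).$$
For $b=1$ and $p\to0$, this is below 0.5839. We then prove that a Ranking algorithm has ratio at least $1-1/e-3q^2$. Hence the optimal ratio is $1-1/e-\Theta(q^2)$, uniformly in $b$ and $p$. The guarantee extends to vertex weights and, with an extra factor $b$ in the loss, to decomposable unequal probabilities.

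## 1. Introduction

Online bipartite matching (OBM), introduced by Karp et al. (1990), is the basic model for allocating requests that arrive over time. Its optimal competitive ratio is $1-1/e$. In its main application, online advertising, the platform is paid only when an ad is clicked. Mehta & Panigrahi (2012) captured this in *online matching with stochastic rewards* (OMSR), where each assignment succeeds with a known probability. They showed that OMSR is strictly harder than OBM against the budgeted allocation benchmark.

Later hardness results came from computer search. Zhang et al. (2024) used adversarial reinforcement learning to find an instance with seven advertisers, on which no algorithm exceeds about 0.597. Zhang et al. (2025) reached 0.594 with diffusion models. These instances give each advertiser a budget of one click. For a budget of $b$ clicks, Albers & Schubert (2024) proved an upper bound of $1-1/e$ and showed that it is approached as $b\to\infty$. This leaves two questions.

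**Research Questions**

- Is OMSR strictly harder than OBM at every finite capacity?
- How does the size of the loss depend on the capacity and the success probability?

Both answers depend on one quantity,
$$q=(1-p)^{b/p}.$$
It is the probability that an advertiser gets no click at all from requests whose expected number of clicks equals its whole budget. Our results are as follows.

- No algorithm has a ratio above $\Gamma(q)\le1-1/e-q^2/(2e)$ (Theorem 3.2). To our knowledge, this is the first upper bound below $1-1/e$ for any $b\ge2$. At $b=1$, it lowers 0.597 and 0.594 to 0.5839.
- The order of this loss cannot be improved. A Ranking algorithm loses at most $3q^2$ relative to $1-1/e$, and at most $(1/2+o(1))q^2$ as $b\to\infty$ (Theorem 4.1).
- For decomposable unequal probabilities, the optimal ratio is $1-1/e-e^{-2b+O(\log b)}$ as $b\to\infty$.

### 1.1. Related Works

**Hardness results for OMSR.** The bound 0.621 of Mehta & Panigrahi (2012) uses a triangular graph. The closest work to our upper bound is Zhang et al. (2024). Their instance $G_7^\star$ has two triangular rounds followed by private requests for five advertisers. We take this shape from them, and their graph is the case $n=7$, $m=5$, $b=1$ of Definition 3.1. They evaluate the Balance algorithm on it by dynamic programming. We instead average over random labels, as in Karp et al. (1990), which handles all sizes, capacities and probabilities together.

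**Algorithms for OMSR.** For unit capacities and vanishing probabilities, Huang & Zhang (2020) obtained 0.576 in the equal case and 0.572 in the unequal case. Huang et al. (2023) showed that Ranking is 0.572-competitive for equal probabilities of any size. That is the closest predecessor of our lower bound. Ratios tending to $1-1/e$ for large capacities were proved by Golrezaei et al. (2014) and Albers & Schubert (2024). We are not aware of an earlier exponential rate of convergence.

**Techniques from online matching.** Our algorithm is that of Aggarwal et al. (2011), run on $b$ copies of each advertiser. We use the gain sharing of Devanur et al. (2013) and the observation of Karp et al. (1990) that Ranking can be replayed from the offline side. Splitting a decomposable probability into a coin for the request and a coin for the advertiser follows Udwani (2023). The new step is a level-by-level comparison that cancels the loss of order $q$.

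**Other benchmarks.** Against an offline policy that also faces random outcomes, $1-1/e$ is achievable for decomposable probabilities (Goyal & Udwani, 2019). Udwani (2026) obtained 0.591 against that benchmark for arbitrary probabilities, and also surveys the bounds quoted above.

### 1.2. Roadmap

Section 2 fixes the model. Section 3 constructs the hard instances, and Section 4 shows that the loss they force has the right order. Each main theorem is followed by a proof sketch and the lemmas it needs. Appendix B contains the complete proofs.

## 2. Preliminaries

**Formal definition of OMSR with capacities.** A set $U$ of advertisers is known in advance. Each has an integer capacity $b\ge1$ and a weight $w_u>0$. Requests arrive one at a time, and request $v$ reveals its neighbors $u$ with their success probabilities $p_{uv}$.

The algorithm may assign $v$ to one neighbor that has had fewer than $b$ successes. The assignment succeeds with probability $p_{uv}$, independently of the past, and a success earns $w_u$. The outcome is observed at once. The instance is fixed before any random choice is made. The original problem has $b=1$ and $w_u=1$.

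We consider three nested classes. Probabilities are

- *equal* if $p_{uv}=p$ on all edges;
- *request-dependent* if $p_{uv}=d_v$ on all edges;
- *decomposable* if $p_{uv}=a_ud_v$ on all edges, with $a_u,d_v\in(0,1]$.

**Benchmark and evaluation.** As in Zhang et al. (2024), $\mathtt{OPT}(G)$ is the optimum of the budgeted allocation (BA) problem, recalled in Appendix A. Writing $\mathtt{ALG}(G)$ for an algorithm's expected reward, its competitive ratio is $\inf_G\mathtt{ALG}(G)/\mathtt{OPT}(G)$.

For $0<p<1$, let $q=(1-p)^{b/p}$. For $p=0$, let $q=e^{-b}$, which is the limiting value. We always have $0<q\le e^{-b}$. Since $\ln(1-x)/x$ is decreasing,
$$1-x\le q^{x/b}\qquad\text{for all }x\in[p,1].\tag{1}$$

**Existing bounds.** Table 1 compares earlier upper bounds with ours.

*Table 1. Upper bounds for equal vanishing probabilities.*

| Capacity | Earlier work | This paper |
|---|---|---|
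| $b=1$ | 0.597 (Zhang et al., 2024), 0.594 (Zhang et al., 2025) | 0.5839 |
| $b=2$ | $1-1/e$ (Albers & Schubert, 2024) | 0.6281 |
| any $b\ge2$ | $1-1/e$ (Albers & Schubert, 2024) | $1-1/e-\Theta(e^{-2b})$, of optimal order |

## 3. Constructing Worst Cases: a Bound for Every Capacity

In this section weights are 1, every edge has probability $p\in(0,1)$, and $k=b/p$ is an integer.

### 3.1. The Hard Instances

**Definition 3.1.** For $1\le m\le n$, the random instance $G_{n,m}$ starts with a set $U_n$ of $n$ advertisers and has two phases.

1. *Shared rounds.* For $j=n,n-1,\dots,m+1$, a group of $k$ requests arrives, each adjacent to all of $U_j$. Then a uniformly random advertiser is deleted from $U_j$ to form $U_{j-1}$.
2. *Private rounds.* For each $u\in U_m$, a group of $k$ requests arrives, each adjacent only to $u$.

The benchmark gives each shared group to the advertiser deleted after it, and each private group to its only neighbor. Thus $\mathtt{OPT}=nb$ for every realization.

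### 3.2. The Upper Bound

**Theorem 3.2.** *Let $b\ge1$ and $p\in(0,1)$, with $b/p$ an integer. No algorithm for OMSR with capacity $b$ and equal probabilities $p$ has a competitive ratio above*
$$\Gamma(q)=1-(1-q)\exp\Big(-\frac{1-2q}{1-q}\Big)\ \le\ 1-\frac1e-\frac{q^2}{2e}.$$
*For vanishing probabilities, no algorithm has a ratio above $\Gamma(e^{-b})$.*

*Proof sketch.* In a shared round the algorithm cannot tell which advertiser will leave, so a fixed share of its successes lands on the final set $U_m$. In a private round all $k$ coins fail with probability $q$, and then all remaining capacity is lost. These facts give the following lemma, where $H_n=\sum_{j\le n}1/j$. Optimizing $m/n$ gives the theorem.

**Lemma 3.3.** *Every algorithm satisfies*
$$\frac{\mathbb E[\mathtt{ALG}(G_{n,m})]}{nb}\le1-\frac mn\Big(q+(1-q)(H_n-H_m)\Big).$$

Table 2 shows that small members of the family already pass the earlier bounds.

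*Table 2. The bound of Lemma 3.3 for $b=1$ and $p\to0$, rounded up.*

| $(n,m)$ | $(7,5)$ | $(9,6)$ | $(12,8)$ | $(30,20)$ | limit |
|---|---|---|---|---|---|
| Bound | 0.5975 | 0.5951 | 0.5924 | 0.5874 | 0.5839 |

## 4. A Robust Algorithm: the Bound Has the Right Order

### 4.1. The Algorithm and Its Guarantee

Let $g(r)=e^{r-1}$.

**Slot-Ranking Algorithm:**

> Give each advertiser $b$ slots, and give each slot an independent uniform rank in $[0,1]$. Assign request $v$ to the free slot of a neighbor that maximizes $w_up_{uv}(1-g(r))$, where $u$ is the slot's owner and $r$ is its rank. If the assignment succeeds, the slot becomes filled.

**Theorem 4.1.** *Let $p\in[0,1)$. Suppose the probabilities are decomposable and every edge has probability at least $p$. For arbitrary weights, Slot-Ranking is $(1-1/e-\delta)$-competitive, where:*

1. *$\delta\le3q^2$ for $b=1$, and $\delta\le bq^2$ for $b\ge2$.*
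2. *If the probabilities are request-dependent, then $\delta\le2q^2$ for $b\ge2$, and $\delta\le(1/2+o(1))q^2$ as $b\to\infty$, uniformly in $p$.*

Theorems 3.2 and 4.1 together give our main conclusion.

**Corollary 4.2.** *Let $p\in(0,1)$ with $b/p$ an integer. The optimal competitive ratio $\mathtt{CR}(b,p)$ for capacity $b$ and equal probabilities $p$ satisfies*
$$\frac1{2e}(1-p)^{2b/p}\ \le\ \Big(1-\frac1e\Big)-\mathtt{CR}(b,p)\ \le\ 3(1-p)^{2b/p}.$$
*For the class of all decomposable instances with capacity $b$, the corresponding gap lies between $e^{-2b}/(2e)$ and $3be^{-2b}$.*

*Proof sketch of Theorem 4.1.* Standard gain sharing loses $O(q)$, because a slot may see all of its owner's benchmark requests fail. We show that this loss occurs only at ranks where almost none of those requests has gone to a better slot. If an interval of such ranks has length $T$, it costs at most $qT$. However, the owner's own slots also land in that interval, and they raise the shares of the benchmark requests by an amount proportional to $T^2$. The net loss is therefore proportional to $q^2$.

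### 4.2. The Main Lemmas

Write $p_{uv}=a_ud_v$, taking $a_u=1$ for all $u$ in the request-dependent case. The *offer* of a slot of $u$ with rank $r$ is $w_ua_u(1-g(r))$. Each request goes to the free adjacent slot with the highest offer. Ties have probability zero.

We draw all coins in advance. Each request $v$ has a coin $X_v\sim\mathrm{Bernoulli}(d_v)$. Each slot $\tau$ of $u$ has, for every request $v$, a coin $W_{\tau v}\sim\mathrm{Bernoulli}(a_u)$. These coins are independent, and assigning $v$ to $\tau$ succeeds exactly when $X_vW_{\tau v}=1$. Each request is assigned at most once, so this has the correct distribution.

**Lemma 4.3.** *Fix the ranks and coins.*

1. *The algorithm's assignment equals the result of the following* sweep. *Process slots by decreasing offer. Each slot claims its unclaimed adjacent requests in arrival order, stopping after its first success.*
2. *Deleting a slot cannot increase the offer received by any request.*

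Fix an optimal BA solution and an advertiser $u$. Let $S$ be the set of requests that this solution gives to $u$. The *mass* of a subset of $S$ is the sum of its probabilities $p_{uv}$. Write the mass of $S$ as $bz_0$, so $z_0\le1$.

Single out one slot $\sigma$ of $u$, with rank $R$. The *full run* uses all slots, and the *reduced run* omits $\sigma$. A neighbor of $u$ is *exposed at level $r$* in a run if it is not assigned to a slot whose offer exceeds $w_ua_u(1-g(r))$.

Let $bz(r)$ and $bz^-(r)$ be the masses of the exposed requests of $S$ in the full and reduced runs. Both are nonincreasing in $r$, and Lemma 4.3 gives $z\le z^-\le z_0$. Let
$$\pi(r)=\Pr[\sigma\text{ is filled}\mid R=r].$$

**Lemma 4.4.** *If every advertiser satisfies*
$$\int_0^1g(r)\big(\pi(r)-\mathbb E z(r)\big)\,dr\ge-\delta z_0,$$
*then Slot-Ranking is $(1-1/e-\delta)$-competitive.*

To bound the integrand, choose $\lambda\in(0,1]$ and set
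$$\kappa=1-q-q\ln\frac1q\in(0,1),\qquad t=\frac q{\lambda\kappa},\qquad\varphi=1-q^{1-t},$$
$$\gamma=\frac\varphi b\Big(\lambda+(1-\lambda)\,\kappa\,\big(b(1-t)-2\big)_+\Big).$$
We allow $\lambda<1$ only for request-dependent probabilities.

Call a neighbor $v$ of $u$ *good* if $X_vW_{\sigma v}=1$. In the reduced run, let $Z(r)$ be the indicator that no good request outside $S$ is exposed at level $r$. Let $N(r)$ count the good requests of $S$ that are not exposed at level $r$ in that run. Both $Z$ and $N$ are nondecreasing.

**Definition 4.5.** A level $r$ is *critical* if $Z(r)=1$ and $z^-(r)>1-t$. The critical levels form an interval. Its maximal subintervals on which $N$ is constant are called *segments*. For a critical level $r$, let $\ell(r)$ be its distance from the left endpoint of its segment.

**Lemma 4.6.** *For every $r$, we have $\pi(r)-\mathbb Ez(r)\ge-qz_0$. If $t<1$, then also*
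$$\pi(r)-\mathbb Ez(r)\ge\mathbb E\Big[\mathbf 1\{r\text{ is critical}\}\big(\gamma\,\ell(r)-qz_0\big)\Big].$$

**Lemma 4.7.** *The expected number of segments is at most $1+bt$.*

Table 3 shows how quickly the two bounds meet.

*Table 3. The optimal ratio for equal vanishing probabilities lies between these values. For comparison, $1-1/e=0.632120\ldots$*

| $b$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Lower bound (Appendix B.7) | 0.598 | 0.6274 | 0.63151 | 0.63203 |
| Upper bound (Theorem 3.2) | 0.62802 | 0.63164 | 0.63206 | 0.632113 |

## 5. Conclusions and Limitations

The hardness of OMSR is not confined to unit budgets. The pattern found by Zhang et al. (2024) forces a loss at every capacity. For equal probabilities, no other instance can increase that loss by more than an absolute constant factor.

We do not determine the exact ratio. For large $b$, the coefficient of $q^2$ lies between $1/(2e)$ and $1/2+o(1)$. For $b=1$ and small $p$, our algorithmic guarantee is numerically weaker than the known ones. Finally, the upper bound applies to the problem with arbitrary probabilities, but our guarantee requires them to be decomposable.

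## A. Benchmark: Budgeted Allocation

A BA solution gives each advertiser $u$ a set $S_u$ of adjacent requests. The sets are disjoint and satisfy $\sum_{v\in S_u}p_{uv}\le b$. The solution's value is $\sum_uw_u\sum_{v\in S_u}p_{uv}$, and $\mathtt{OPT}$ is the largest such value.

For equal probabilities with $b/p$ an integer, this is a bipartite matching problem with integer capacities $b/p$. Its fractional relaxation has the same optimum, so the bounds on $\mathtt{CR}(b,p)$ hold for the fractional benchmark as well. For unequal probabilities, Theorem 4.1 refers to the integral benchmark just defined.

## B. Omitted Proofs

### B.1. Proof of Lemma 3.3

Expectations are over the instance, the coins and the algorithm's choices. Let $\Delta_j$ be the expected number of successes in the shared round on $U_j$. This round has $k$ requests, so $\Delta_j\le kp=b$.

For $j\ge m$, let $F_j$ be the expected number of successes held by $U_j$ when that set is formed. Then $F_n=0$. Given everything up to the end of the round on $U_j$, the deleted advertiser is uniform in $U_j$. Hence
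$$F_{j-1}=\frac{j-1}j(F_j+\Delta_j),\qquad\text{and so}\qquad F_m=m\sum_{j=m+1}^n\frac{\Delta_j}j.$$

An advertiser entering its private round with $c$ units of free capacity gains at most $c$. It gains nothing if all $k$ coins of the round fail, which has probability $q$ independently of the past. The private rounds therefore contribute at most $(1-q)(mb-F_m)$ in expectation. Consequently,
$$\mathbb E[\mathtt{ALG}]\le(1-q)mb+\sum_{j=m+1}^n\Delta_j\Big(1-\frac{(1-q)m}j\Big).$$
Each $\Delta_j$ has a positive coefficient. Replacing it by $b$ gives
$$\mathbb E[\mathtt{ALG}]\le b\big(n-qm-(1-q)m(H_n-H_m)\big).\qquad\square$$

### B.2. Proof of Theorem 3.2

Every realization of $G_{n,m}$ has optimum $nb$. So for each algorithm, some fixed realization has a ratio no larger than the bound in Lemma 3.3.

Put $x=\exp(-(1-2q)/(1-q))$. Since $q\le1/e<1/2$, we have $x\in(0,1)$. Take $m=\lceil xn\rceil$ and let $n\to\infty$. The bound tends to
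$$1-x\big(q+(1-q)\ln(1/x)\big)=1-(1-q)x=\Gamma(q).$$

For the stated estimate, note that
$$\ln\big(e(1-\Gamma(q))\big)=\ln(1-q)+\frac q{1-q}=\sum_{j\ge2}\Big(1-\frac1j\Big)q^j\ge\frac{q^2}2.$$
Thus $1-\Gamma(q)\ge(1+q^2/2)/e$. The claim for vanishing probabilities follows by taking $p=b/k$ and $k\to\infty$. $\square$

### B.3. Proof of Lemma 4.3

For part 1, the algorithm assigns $v$ to an adjacent slot $\tau$ exactly when two conditions hold: it does not assign $v$ to a slot with a higher offer, and no earlier request assigned to $\tau$ has succeeded. The sweep follows the same rule. Induction over the slots in decreasing order of offer proves the claim.

For part 2, we show by induction over arrivals that the free slots in the run with the deletion form a subset of the free slots in the original run. If the original run chooses a slot in the smaller set, both runs choose it and see the same outcome. Otherwise the original run fills no slot of the smaller set. The inclusion is preserved in both cases, and it implies the claim about offers. $\square$

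### B.4. Proof of Lemma 4.4

When request $v$ fills a slot of $u'$ with rank $r$, credit $w_{u'}g(r)$ to $u'$ and $w_{u'}(1-g(r))$ to $v$. Let $\alpha_{u'}$ and $\beta_v$ be the total credits. They are nonnegative and sum to the algorithm's reward.

By symmetry among the slots of $u$,
$$\mathbb E\alpha_u=w_ub\int_0^1g(r)\pi(r)\,dr.$$

Let $o_v$ be the offer received by $v$, with $o_v=0$ if $v$ is unassigned. The assignment of $v$ does not depend on its own coins, so $\mathbb E\beta_v=d_v\mathbb Eo_v$. Since $g'=g$ and $g(1)=1$,
$$o_v\ge w_ua_u\int_0^1g(r)\,\mathbf 1\{o_v>w_ua_u(1-g(r))\}\,dr.$$
For $v\in S$, the indicator says that $v$ is not exposed at level $r$. Summing over $S$ and adding $\mathbb E\alpha_u$ gives
$$\mathbb E\Big[\alpha_u+\sum_{v\in S}\beta_v\Big]\ge w_ub\int_0^1g(r)\big(z_0+\pi(r)-\mathbb Ez(r)\big)\,dr\ge\Big(1-\frac1e-\delta\Big)w_ubz_0.$$
The sets $S$ of different advertisers are disjoint, and the quantities $w_ubz_0$ sum to $\mathtt{OPT}$. Summing over $u$ finishes the proof. $\square$

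### B.5. Proof of Lemma 4.6

Fix $r$ and omit it from the notation. Let $\mathcal F$ consist of:

- the ranks of all slots other than $\sigma$, and their coins $W_{\tau v}$;
- all coins of requests outside $S$;
- the reduced sweep through the slots whose offers exceed $w_ua_u(1-g(r))$, together with $X_v$ and $W_{\sigma v}$ for every request claimed in that part.

This information determines $Z$, $z^-$ and $N$ at all levels up to $r$. In particular, it determines whether $r$ is critical and, if so, the value of $\ell$.

Let $E\subseteq S$ be the set exposed at level $r$ in the reduced run. The sweep inspects a request's coins only after claiming it. Hence, given $\mathcal F$, the requests of $E$ are good independently, with probabilities $p_{uv}$. The rank $R$ is independent of $\mathcal F$ and of all coins.

**Step 1: a pointwise inequality.** When $R=r$, the sweep fills $\sigma$ exactly when some good request is exposed at level $r$ in the reduced run. By (1), the conditional probability that $E$ contains no good request is at most $q^{z^-}$. Therefore
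$$\pi\ge\mathbb E\big[1-Zq^{z^-}\big].\tag{2}$$

The function $(1-q^x)/x=\int_0^{\ln(1/q)}e^{-xy}\,dy$ is convex in $x$. At $x=1$ it has value $1-q$ and slope $-\kappa$. Its tangent there gives
$$1-Zq^x-x\ge\kappa x(1-x)-qZx\qquad(0\le x\le1)\tag{3}$$
when $Z=1$. When $Z=0$, inequality (3) holds because $\kappa x\le1$.

We apply (3) at $x=z^-$, and also at $x=z$ using $z\le z^-$:
$$1-Zq^{z^-}-z\ \ge\ \kappa z^-(1-z^-)+(z^--z)-qZz^-,$$
$$1-Zq^{z^-}-z\ \ge\ \kappa z(1-z)-qZz^-.$$
Either line, together with (2), gives $\pi-\mathbb Ez\ge-qz_0$.

Now let $t<1$, and average the two lines with weights $\lambda$ and $1-\lambda$. The term $\lambda\kappa z^-(1-z^-)-qZz^-$ is nonnegative at a noncritical level, because $\lambda\kappa t=q$. At a critical level it is at least $-qz_0$. Writing $C$ for the indicator that $r$ is critical,
$$\pi-\mathbb Ez\ge-qz_0\,\mathbb EC+\lambda\,\mathbb E[z^--z]+(1-\lambda)\kappa\,\mathbb E[z(1-z)].\tag{4}$$

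**Step 2: the mass claimed by $\sigma$.** Condition on $\mathcal F$ and suppose that $r$ is critical. Then $E$ has mass $\mu=bz^->b(1-t)$.

Order $E$ by arrival. Let $I_v$ indicate that no request of $E$ before $v$ is good, and put $A=\sum_{v\in E}p_{uv}I_v$. This is the mass of $E$ up to and including its first good request, or all of $\mu$ if there is none. Summing over the position of the first good request and using (1),
$$\mathbb E[A\mid\mathcal F]=\Pr[E\text{ contains a good request}\mid\mathcal F]\ge\varphi.$$

By the same identity, given $I_v=1$, the expectation of $\sum_{v'>v}p_{uv'}I_{v'}$ is at most $1-p_{uv}$. Since
$$A^2=\sum_{v\in E}p_{uv}I_v\Big(p_{uv}+2\sum_{v'>v}p_{uv'}I_{v'}\Big),$$
we get $\mathbb E[A^2\mid\mathcal F]\le2\,\mathbb E[A\mid\mathcal F]$. As $0\le A\le\mu$, it follows that
$$\mathbb E[A(\mu-A)\mid\mathcal F]\ge\varphi\,\big(b(1-t)-2\big)_+.\tag{5}$$

Let $B$ be the event that $R<r$ and $R$ lies in the segment of $r$. Given $\mathcal F$, it has probability $\ell$ and is independent of $A$.

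On $B$ we have $Z(R)=1$ and $N(R)=N(r)$. Hence every good request exposed at level $R$ in the reduced run belongs to $E$. In the full sweep, $\sigma$ therefore claims from $E$ exactly the prefix of mass $A$. These requests are no longer exposed at level $r$, so $z^--z\ge A/b$ on $B$. Since $z^--z\ge0$ always,
$$\mathbb E[z^--z]\ge\frac\varphi b\,\mathbb E[C\ell].\tag{6}$$
For $\lambda=1$, inequalities (4) and (6) complete the proof.

**Step 3: request-dependent probabilities.** Now every $W_{\tau v}$ equals 1, so a neighbor of $u$ is good exactly when it would succeed with any slot.

We claim that $bz=\mu-A$ on $B$. The only successful request that $\sigma$ can claim lies in $E$. No slot with offer above $w_ua_u(1-g(r))$ claims that request in the reduced sweep. By induction along the sweep, each such slot claims in the full sweep the same requests as before, except for unsuccessful ones taken by $\sigma$. In particular, none of these slots claims a request of $E$. This proves the claim.

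For a slot $\tau$ of $u$, let $A_\tau$ be the mass it claims from $S$ in the full run if its rank is below $r$, and zero otherwise. These requests are not exposed at level $r$, so $b(1-z)\ge\sum_\tau A_\tau$. The $b$ slots of $u$ are exchangeable in the full run, and hence
$$\mathbb E[z(1-z)]\ge\frac1b\sum_\tau\mathbb E[zA_\tau]=\mathbb E[zA_\sigma].$$
On $B$ we have $A_\sigma\ge A$ and $z=(\mu-A)/b$. Using (5),
$$\mathbb E[z(1-z)]\ge\frac\varphi b\big(b(1-t)-2\big)_+\,\mathbb E[C\ell].\tag{7}$$
Substituting (6) and (7) into (4) proves the lemma. $\square$

### B.6. Proof of Lemma 4.7

List the requests of $S$ in the order $v_1,v_2,\dots$ in which the reduced sweep claims them. Call $v_i$ *early* if $p_{uv_1}+\dots+p_{uv_i}<bt$. Let $N^\star$ be the number of good early requests.

The identity of $v_i$, and whether it is early, are determined before its coins are inspected. Thus $\mathbb EN^\star$ equals the expected mass of the early requests, which is at most $bt$.

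At a critical level $r$, the requests of $S$ that are not exposed form a prefix of the list. This prefix has mass $b(z_0-z^-(r))<bt$, so all its requests are early. Hence $0\le N(r)\le N^\star$ at every critical level, and there are at most $1+N^\star$ segments. $\square$

### B.7. Proof of Theorem 4.1

Suppose $t<1$. Since $0\le g\le1$, every segment $J$ satisfies
$$\int_Jg(r)\big(\gamma\ell(r)-qz_0\big)\,dr\ge-\int_0^\infty(qz_0-\gamma x)_+\,dx=-\frac{q^2z_0^2}{2\gamma}.$$
As $z_0\le1$, Lemmas 4.4, 4.6 and 4.7 show that we may take
$$\delta=\frac{1+bt}{2\gamma}\,q^2.\tag{8}$$
It remains to choose $\lambda$. We use that $q\le e^{-b}$, that $\kappa$ decreases in $q$, and that $\varphi\ge1-e^{-(b-bt)}$.

**Part 1.** Take $\lambda=1$, so that $\delta=bq^2(1+bt)/(2\varphi)$.

- For $b\ge2$, we have $\kappa\ge1-3e^{-2}>0.593$, $bt<0.457$ and $\varphi>0.786$. Thus $\delta<0.93\,bq^2$.
- For $b=1$ and $q\le1/4$, we have $\kappa>0.403$, $t<0.621$ and $\varphi>1-4^{-0.379}>0.408$. Thus $\delta<2q^2$.
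- For $b=1$ and $q>1/4$, we use the first bound of Lemma 4.6 instead of (8). It gives $\delta=(1-1/e)q<3q^2$.

**Part 2.**

- For $b=2$, part 1 gives $\delta<1.86\,q^2$.
- For $b=3$, take $\lambda=1$. Then $\kappa>0.8$, $bt<0.187$ and $\varphi>0.939$, so $\delta<1.9\,q^2$.
- For $b\ge4$, take $\lambda=1/2$. Then $\kappa>0.908$, $bt<0.162$ and $\varphi>0.978$. Therefore
$$\gamma\ge0.978\cdot\frac{0.5+0.454\,(b-2.162)}b>0.326,$$
and $\delta<1.8\,q^2$.

Finally, take $\lambda=1/b$ and let $b\to\infty$. Uniformly in $p$, we have $\kappa\to1$ and $bt\le b^2e^{-b}/\kappa\to0$. Hence $\varphi\to1$ and $\gamma\to1$, and (8) gives $\delta=(1/2+o(1))q^2$. $\square$
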